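\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\negl}{\mathrm{negl}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\title[Reversiblizations of rapidly mixing particle systems]{On Metropolis-Hastings reversiblizations of rapidly mixing particle systems: a dimension threshold}
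\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a generator $Q$ with time reversal $Q^*$, Choi and Huang conjectured that the Metropolis-Hastings reversiblization $M_2=\max\{Q,Q^*\}$ mixes faster than $Q$. We ask whether $M_2$ at least inherits rapid mixing when $Q$ is a finite-range particle system with bounded rates on $n$ sites. The answer depends on the dimension. In dimension one, $M_2$ mixes from a typical initial state in time polynomial in the mixing time of $Q$, in $\log n$ and in the number of bits per site. Nothing is assumed about the stationary distribution. In every dimension $d\geq2$ we construct nearest-neighbour systems that mix in polylogarithmic time from every state, while $M_2$ needs time at least $n^{1-o(1)}$ even from a typical state. These systems can be taken either translation invariant with $O(\log^2n)$ bits per site, or with a bounded alphabet and site-dependent rules. A final example shows that the one-dimensional theorem does not extend to worst-case initial states.
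\end{abstract}
\maketitle

\section{Introduction}

In this paper, we ask whether a rapidly mixing particle system has rapidly mixing reversiblizations. The question comes from \cite{CH18}, who build on \cite{BD01} and \cite{Choi20}. For a generator $Q$ with time reversal $Q^*$, they compare the reversible generators with jump rates $M_1=\min\{Q,Q^*\}$, $\bar Q=(Q+Q^*)/2$ and $M_2=\max\{Q,Q^*\}$. They show that $M_2$ is the best of the three by several criteria, and in their Remark 4.1 they conjecture that it also mixes faster than $Q$.

Taken literally this is too much to hope for, since the non-reversible sampler of \cite{DHN00} is quadratically faster than its reversiblizations. What survives for general chains is that the gain in relaxation time is at most quadratic; see \cite{CLP99} for the conductance argument and \cite{EL26} for recent work on non-reversible relaxation times. This bound counts time in jumps. For a particle system with $n$ sites, each updated at rate one, it only says that the relaxation time of $M_2$ is $O(n\,t_{mix}(Q)^2)$. When $Q$ mixes in time $\log n$, the whole range between $\log n$ and $n$ is left open. One might expect locality to remove the factor $n$, so that the Dirichlet form of a local dynamics always detects rapid mixing.

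The results we know that relate mixing of particle systems to functional inequalities need information on the stationary distribution or on the time reversal. \cite{SZ92} treat Gibbs measures, and \cite{CS24} assume regularity of the reversed kernel. \cite{MT26} and \cite{BR26} prove rapid mixing of non-reversible dynamics from a product structure and from entropy tensorization respectively. For a general non-reversible system the stationary distribution is unknown and $Q^*$ need not be local. In a related direction, \cite{MRSCT26} show that rapid mixing of quantum systems can be destroyed by local perturbations.

We show that the expectation above is correct in dimension one for typical initial states, and wrong in all higher dimensions. On a cycle or a path, $M_2$ mixes from a typical state in time polynomial in $t_{mix}(Q)$, $\log n$ and the number of bits per site. This follows from a bound valid on any graph of bounded degree, expressed through the recurrence of the random walk on that graph. In dimensions $d\geq2$ we give systems with polylogarithmically many bits per site for which the whole factor $n$ is lost, even from typical states. A variant with a bounded alphabet loses $n^{1-o(1)}$.

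Both results concern the cost of letting the clocks in one region fall behind the others. The upper bound applies the idea of \cite{MW66} to time translations. Time changes were used for one-dimensional particle systems by \cite{Mou95} and \cite{RV96} to show that limit points are stationary, and the need to preserve the order of nearby rings resembles the hard-core constraint in \cite{Ric07}. The examples are built from the shift register chain \citep{AF02}. They rely on the fact that the error in synchronizing clocks from noisy local comparisons is governed by effective resistance \citep{BH07,AMMSS18}.

The paper proceeds as follows. Section \ref{sec:def} defines local generators and their reversiblizations. Section \ref{sec:main} states the main results and proves the upper bounds. Section \ref{sec:ex} contains the examples that give the lower bounds.

\section{Local generators and their reversiblizations}\label{sec:def}

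Let $G=(V,E)$ be a connected graph with $n\geq2$ vertices and degrees at most $\Delta$. Let $S$ be an alphabet with at most $q$ elements, where $q\geq3$.

\begin{definition}[Local generator]
For each $v\in V$, let $K_v$ be a Markov kernel on $S^V$ that reads and changes only the spins within distance one of $v$. A local generator on $G$ is the restriction of
$$Q=\sum_{v\in V}(K_v-I)$$
to a closed communicating class $\X\subseteq S^V$. We denote its stationary distribution by $\pi$.
\end{definition}

The kernels may depend on $v$, may be degenerate, and need not preserve $\pi$ individually. After a constant time change, any system with finite range and bounded rates is a local generator on a fixed power of its graph.

\begin{definition}[Reversiblizations]
Let $Q^*(x,y)=\pi(y)Q(y,x)/\pi(x)$. The $\pi$-reversible generators $M_1$, $\bar Q$ and $M_2$ have off-diagonal entries equal to the minimum, the average and the maximum of $Q(x,y)$ and $Q^*(x,y)$ respectively. We write $M\preceq M'$ if $M(x,y)\leq M'(x,y)$ for all $x\neq y$.
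\end{definition}

For a function $g$ from $\X$ to a Hilbert space, put
$$\cE_M(g)=\frac12\sum_{x\neq y}\pi(x)M(x,y)\|g(x)-g(y)\|^2 .$$
We write $\cE_v$ for the same expression with $K_v$ in place of $M$, so that $\cE_Q=\sum_v\cE_v$. For a generator $M$ that preserves $\pi$, we use the following parameters.

\begin{itemize}
\item (Mixing time) $t_{mix}(M)$ is the least $t$ with $\max_x\|e^{tM}(x,\cdot)-\pi\|_{TV}\leq1/4$. At time $k\,t_{mix}(M)$ this distance is at most $2^{-k}$. Throughout, $T:=\max\{1,t_{mix}(Q)\}$.
\item (Mixing time from a typical state) $t_{typ}(M,\epsilon):=\inf\{t:\beta_M(t)\leq\epsilon\}$, where
$$\beta_M(t):=\sum_x\pi(x)\|e^{tM}(x,\cdot)-\pi\|_{TV}.$$
This is the total variation distance between $\pi\otimes\pi$ and the stationary law of $(X_0,X_t)$.
\item (Relaxation time) $t_{rel}(M):=\sup\Var_\pi(g)/\cE_M(g)$, over non-constant $g$.
\item (Asymptotic variance) $\sigma^2(h,M):=2\int_0^\infty\mathrm{Cov}_\pi(h,e^{tM}h)\,dt$.
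\item (Hitting time) $t_{hit}(A,M)$ is the mean time to reach $A\subseteq\X$ from $\pi$.
\end{itemize}

The next lemma collects the standard comparisons.

\begin{lemma}\label{lem:basic}
For every local generator $Q$:
\begin{enumerate}
\item $M_1\preceq\bar Q\preceq M_2\preceq2\bar Q$ and $\cE_{\bar Q}=\cE_Q$.
\item $t_{rel}(M_2)\leq t_{rel}(\bar Q)\leq40\,nT^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (1) is immediate. For item (2), let $t=4T$. The operator $g\mapsto e^{tQ}g-\pi(g)$ has norm at most $1/8$ on $\ell^\infty$ and at most $2$ on $\ell^1(\pi)$, hence at most $1/2$ on $\ell^2(\pi)$. So $\Var_\pi(g)\leq\E_\pi(g(X_t)-g(X_0))^2$. The chain makes a Poisson$(nt)$ number of steps of the $\pi$-preserving kernel $n^{-1}\sum_vK_v$. By Cauchy--Schwarz, the last expectation is at most $2(nt^2+t)\cE_Q(g)$.
\end{proof}

\section{Mixing time comparisons between $Q$ and $M_2$}\label{sec:main}

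Let $\mathsf L$ be the graph Laplacian of $G$, with quadratic form $\cD(a)=\sum_{\{v,w\}\in E}(a_v-a_w)^2$. For $s>0$ put
$$g_s:=(s^{-1}I+\mathsf L)^{-1},\qquad \cR_G(s):=\min_{u\in V}g_s(u,u).$$
Thus $g_s(u,u)$ is the mean time that the random walk on $G$ started from $u$ spends at $u$ before an exponential time of mean $s$.

\begin{theorem}[Comparison theorem on a general graph]\label{thm:upper}
There are constants $C_0,C$, depending only on $\Delta$, with the following property. Let $Q$ be a local generator on $G$, let $0<\epsilon\leq1/4$, and put
$$\lambda:=C_0\log\Big(\frac{nT\log q}{\epsilon}\Big),\qquad\tau:=T\lambda .$$
If $\cR_G(s)\geq\tau^3\lambda^4$, then every $\pi$-reversible generator $M\succeq\bar Q$, and in particular $M_2$, satisfies
$$t_{typ}(M,\epsilon)\leq C\lambda\tau^4\Big(\frac{s}{\cR_G(s)}\Big)^2\log q .$$
\end{theorem}

We say that $G$ has width at most $w$ if its vertices can be labelled by the points of a cycle so that each label is used at most $w$ times and adjacent vertices have equal or adjacent labels. Fixed powers of paths and cycles have bounded width, and $\Z_L\times\Z_w$ has width at most $w$.

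\begin{corollary}[Dimension one]\label{cor:1d}
If $G$ has width at most $w$, then for $Q$, $M$, $\epsilon$ and $\lambda$ as in Theorem \ref{thm:upper},
$$t_{typ}(M,\epsilon)\leq Cw^4T^{10}\lambda^{19}\log q .$$
Writing $\Theta$ for the right-hand side at $\epsilon=1/4$, we also have, for all $h$ and all non-empty $A$,
$$\sigma^2(h,M)\leq C\Theta\|h\|_\infty^2,\qquad t_{hit}(A,M)\leq C\Theta/\pi(A)^2 .$$
The constants depend only on $\Delta$.
\end{corollary}

No polylogarithmic bound of this kind holds in higher dimensions.

\begin{theorem}[Dimension two and higher]\label{thm:lower}
Let $d\geq2$. There are $c,C>0$, depending only on $d$, such that for all large $L$ there exist local generators $Q$ as follows. In each item $n$ is the number of vertices and $M$ is any $\pi$-reversible generator with $M\preceq M_2$, such as $M_1$, $\bar Q$ or $M_2$.
\begin{enumerate}
\item\label{it:ti} (Translation invariant) Let $\ell=\log^2n$ if $d=2$ and $\ell=\log n$ if $d\geq3$. On $\Z_L^d$ there is a translation invariant $Q$ with $\log q\leq C\ell$ and
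$$t_{mix}(Q)\leq C\ell,\qquad\min\{t_{typ}(M,1/4),\,t_{rel}(M)\}\geq c\,n\ell^2 .$$
\item\label{it:bdd} (Bounded alphabet) On $\Z_L^d$ there is a $Q$, with site-dependent kernels, such that $q\leq C$ and
$$t_{mix}(Q)\leq C\log^5n,\qquad\min\{t_{typ}(M,1/4),\,t_{rel}(M)\}\geq c\,n(\log n)^{2-d}.$$
\item\label{it:cyl} (Cylinders) For $3\leq w\leq L$, on $\Z_L\times\Z_w$ there is a $Q$ with $\log q\leq C\log^2n$ and
$$t_{mix}(Q)\leq C\log^2n,\qquad t_{typ}(M,1/4)\geq cw^2 .$$
\end{enumerate}
\end{theorem}

\begin{rk}
Item \eqref{it:ti} attains the general bound of Lemma \ref{lem:basic} up to a constant. Item \eqref{it:cyl} and Corollary \ref{cor:1d} locate the threshold. Consider all systems on a cylinder whose mixing time and number of bits per site are polylogarithmic in $n$. Then $t_{typ}(M_2,1/4)$ is polylogarithmic for all of them if and only if $w$ is.
\end{rk}

The restriction to typical states in Corollary \ref{cor:1d} is necessary.

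\begin{proposition}[Worst-case states in dimension one]\label{prop:worst}
For large $n$ there is a translation invariant local generator on $\Z_n$ with $\log q\leq C\log n$ and $t_{mix}(Q)\leq C\log n$, for which $t_{rel}(M_2)$ and $t_{mix}(M_2)$ are at least $c\,n\log^2n$.
\end{proposition}

\begin{rk}
We have not optimized the exponents in Corollary \ref{cor:1d}. In our examples the rules depend on $n$ and many transitions have rate zero. We do not know whether a single translation invariant rule with positive rates can behave in the same way.
\end{rk}

We now prove the upper bounds.

\subsection{Proof of Theorem \ref{thm:upper}}

Here $c,C>0$ depend only on $\Delta$, and not on $C_0$. A quantity is \emph{negligible}, written $\negl$, if it is at most $C(n\tau\log q)^Ce^{-c\lambda}$. Any such bound is at most $\epsilon^2$ once $C_0$ is large. For signed measures, $\alpha\lessapprox\alpha'$ means that $(\alpha-\alpha')_+$ has negligible mass. Note that the distance of $Q$ from stationarity at time $\tau/4$ is negligible.

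We use the graphical construction. Each vertex $v$ has a Poisson clock. Each of its rings carries an independent random map of the spins within distance one of $v$, which realizes $K_v$. Maps at vertices at distance at least three commute. For a Poisson process $\xi$ with finite intensity $\nu$, we use the Mecke equation and the Poincar\'e inequality \citep[Theorems 4.1 and 18.7]{LP17} in the forms
\begin{equation}\label{eq:poisson}
\E\sum_{z\in\xi}F(z,\xi-z)=\int\E F(z,\xi)\,\nu(dz),\qquad\Var F(\xi)\leq\E\sum_{z\in\xi}\big(F(\xi)-F(\xi-z)\big)^2 .
\end{equation}

Listing the rings in time order gives a word $\omega$ over $V$. We identify words that differ by exchanging consecutive letters at distance at least three, as in \cite{CF69}. Finite signed measures on the resulting classes form a Banach algebra under concatenation. For $a:V\to[0,1]$ put
$$|a|:=\sum_va_v,\qquad L_a:=\sum_va_v(\delta_v-\delta_\emptyset),\qquad Q_a:=\sum_va_v(K_v-I).$$
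Then $e^{tL_a}$ is the law of the class of the word produced in time $t$ by clocks with rates $a_v$. The map $\delta_v\mapsto K_v$ extends to a positive homomorphism that sends $L_a$ to $Q_a$.

The key estimate says that if an extra ring is placed according to a slowly varying profile, it hardly matters when it occurs.

\begin{lemma}[Moving a ring in time]\label{lem:move}
Let $a:V\to[0,1]$ satisfy $\cD(a)\leq\tau^{-3}\lambda^{-4}$. Let $\theta\in[0,1]$, $\varrho=1-\theta a/2$ and $P=e^{2\tau L_\varrho}$. Then
$$\Lambda_1:=PL_a-L_aP,\qquad\Lambda_2:=PL_a-\frac1{2\tau}\int_0^{2\tau}e^{tL_\varrho}L_ae^{(2\tau-t)L_\varrho}\,dt$$
satisfy $|\Lambda_j|\lessapprox P/\tau$ for $j=1,2$.
\end{lemma}

\begin{proof}
The multiple of $\delta_\emptyset$ in $L_a$ cancels, so we may replace $L_a$ by $A=\sum_va_v\delta_v$. Put $r=a/\varrho$. Then $0\leq r\leq2$ and $\cD(r)\leq16\cD(a)$. Cut $[0,2\tau]$ into $m$ windows of equal length $h\in[h_0/2,h_0]$, where $h_0=e^{-2}/(\Delta^2+1)$, and let $p=e^{hL_\varrho}$.

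Within one window, join two rings if their vertices are within distance two, and call the components \emph{clusters}. For a cluster $B$, let $k_B$ be its number of rings. Let $r_B^-$ and $r_B^+$ be the values of $r$ at its first and last ring, and let $\bar r_B$ be the average over its rings.

A word $\omega_1\cdots\omega_k$ occurs in the window with probability $e^{-h|\varrho|}h^k\prod_i\varrho_{\omega_i}/k!$. Hence $hAp=\E[k\,r_{\omega_1}\delta_\omega]$. Given the subwords formed by the clusters, all their interleavings are equally likely and lie in the same class, and the first letter comes from $B$ with probability $k_B/k$. This gives the first identity below. The second is symmetric, and the third is the Mecke equation:
\begin{gather*}
hAp=\E\Big[\sum_Bk_Br_B^-\,\delta_\omega\Big],\qquad hpA=\E\Big[\sum_Bk_Br_B^+\,\delta_\omega\Big],\\
\int_0^he^{tL_\varrho}Ae^{(h-t)L_\varrho}\,dt=\E\Big[\sum_Bk_B\bar r_B\,\delta_\omega\Big].
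\end{gather*}
We insert these into the telescoping sums
$$p^mA-Ap^m=\sum_{i=1}^mp^{i-1}(pA-Ap)p^{m-i},\qquad mp^mA=\sum_{i=1}^mp^{i-1}\big(i\,pA-(i-1)Ap\big)p^{m-i}.$$
This yields $\Lambda_j=\E[S_j\delta_\omega]$, where $\omega$ is now the word on $[0,2\tau]$ and
$$S_1=\sum_{i,B}\frac{k_B}{h}(r_B^+-r_B^-),\qquad S_2=\sum_{i,B}\frac{k_B}{mh}\big((i-1)(r_B^+-r_B^-)+r_B^+-\bar r_B\big),$$
with $B$ ranging over the clusters of window $i$.

Condition on the number of rings at each vertex in each window. The orders within the clusters are then independent and uniform. So the summands of $S_j$ are independent and centred, and are bounded by $k_B\,\mathrm{osc}_B(r)/h$, where $\mathrm{osc}_B(r)$ is the oscillation of $r$ over the vertices of $B$. Two vertices of $B$ are joined by a path of at most $2k_B$ edges, each touching $B$, and no edge touches two clusters of the same window. If all clusters have at most $\lambda$ rings, Cauchy--Schwarz therefore gives
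$$\sum_{i,B}\big(k_B\,\mathrm{osc}_B(r)/h\big)^2\leq\frac{2m\lambda^3}{h^2}\cD(r)\leq\frac{C}{\tau^2\lambda}.$$
In that case Hoeffding's inequality bounds the conditional probability of $|S_j|>1/\tau$ by $2e^{-c\lambda}$.

By Cayley's formula, the expected number of connected sets of $k$ rings in a window is at most
$$\frac{k^{k-2}}{k!}\,nh\big((\Delta^2+1)h\big)^{k-1}\leq ne^{-k}.$$
So a cluster with more than $\lambda$ rings has negligible probability, and hence so has $|S_j|>1/\tau$. Since $|S_j|$ is at most $C$ times the total number of rings, $\E[|S_j|;|S_j|>1/\tau]$ is negligible too. The lemma follows from $|\Lambda_j|\leq\E[|S_j|\delta_\omega]$.
\end{proof}

We next compare the usual clocks on $[0,2\tau]$ with a \emph{two-stage schedule}. Its first stage uses the rates $1-a/2$ for time $2\tau$, and its second stage uses the rates $a$ for time $\tau$.

\begin{lemma}[Postponing updates]\label{lem:tilt}
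Let $a$ be as in Lemma \ref{lem:move}. Then:
\begin{enumerate}
\item $e^{2\tau L_1}\lessapprox e\cdot e^{2\tau L_{1-a/2}}e^{\tau L_a}$.
\item $\pi e^{2\tau Q_{1-a/2}}e^{tQ_a}\lessapprox e^2\pi$ for all $t\in[0,\tau]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_\theta=e^{2\tau L_{1-\theta a/2}}e^{\theta\tau L_a}$. By Duhamel's formula, $\partial_\theta p_\theta=\tau\Lambda_2e^{\theta\tau L_a}$. Lemma \ref{lem:move} gives $-\partial_\theta(e^\theta p_\theta)\lessapprox0$, and integrating over $[0,1]$ proves item (1).

For item (2), take $\theta=0$, map $\Lambda_1$ to a matrix and apply $\pi$. We obtain
$$|\pi Q_a-\pi Q_ae^{2\tau Q}|\lessapprox\pi/\tau .$$
The signed measure $\pi Q_a$ has total mass zero and $\ell^1$ norm at most $2n$. As $Q$ has mixed by time $2\tau$, the norm of $\pi Q_ae^{2\tau Q}$ is negligible. Hence $|\pi Q_a|\lessapprox\pi/\tau$.

If a generator $Q'$ satisfies $\pi Q'\lessapprox\eta\pi$ with $\eta\geq0$, then
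$$\partial_t\big(e^{-\eta t}\pi e^{tQ'}\big)=e^{-\eta t}(\pi Q'-\eta\pi)e^{tQ'}\lessapprox0 .$$
Apply this to $Q'=Q-Q_a/2$ with $\eta=1/(2\tau)$, and then to $Q'=Q_a$ with $\eta=1/\tau$. Each stage contributes a factor of at most $e$.
\end{proof}

Now run the stationary chain $Q$ on $[0,2\tau]$. Let $Y$ be its state at time $7\tau/4$ and $X$ its final state. Let $\cG_u$ be generated by $Y$ and by the later rings, with their maps, at all vertices other than $u$.

\begin{lemma}[Influence of one vertex]\label{lem:infl}
Let $a$ be as in Lemma \ref{lem:move}, with $a_u=1$. If $\Phi$ maps $\X$ to the unit sphere of a Hilbert space, then
$$\E\big\|\Phi(X)-\E[\Phi(X)\mid\cG_u]\big\|^2\leq C\tau^3|a|\sum_va_v\cE_v(\Phi)+\negl .$$
\end{lemma}

\begin{proof}
Given a word $\omega$, draw an initial state from $\pi$ and an independent map for each letter. Let $X_\omega$ be the resulting state, and let $X_{\omega-z}$ be the state obtained when the letter $z$ is skipped. Put
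$$\Psi(\omega):=\sum_z\E\|\Phi(X_\omega)-\Phi(X_{\omega-z})\|^2,$$
where $z$ runs over the last $\lfloor\tau/2\rfloor$ occurrences of $u$, or over all of them if there are fewer. Then $0\leq\Psi\leq2\tau$, and $\Psi$ depends only on the class of $\omega$.

The number of rings of $u$ after time $7\tau/4$ is Poisson$(\tau/4)$. By the Poincar\'e inequality in \eqref{eq:poisson}, the quantity to be estimated is at most the mean of $\Psi$ under $e^{2\tau L_1}$, plus $\negl$. By Lemma \ref{lem:tilt}(1), it suffices to bound the mean of $\Psi$ under the two-stage schedule.

Under that schedule, let $Z$ and $Z'$ be the states after the first and second stages. Up to negligible probability, the last $\lfloor\tau/2\rfloor$ rings of $u$ all belong to the second stage. Compare both states in the definition of $\Psi$ with $Z$, and apply the Mecke equation to the terms with a skipped ring. This gives
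$$\E\Psi\leq2(\tau/2+\tau)\,\E\|\Phi(Z')-\Phi(Z)\|^2+\negl .$$
Up to negligible probability, the second stage has at most $2\tau|a|$ rings. By Cauchy--Schwarz along its trajectory and Lemma \ref{lem:tilt}(2),
\[\E\|\Phi(Z')-\Phi(Z)\|^2\leq2\tau|a|\cdot\tau e^2\sum_v2a_v\cE_v(\Phi)+\negl .\qedhere\]
\end{proof}

We deduce a logarithmic Sobolev inequality that holds on average over any decomposition of $\pi$. As usual, $\Ent(f)=\E[f\log f]-\E f\log\E f$.

\begin{lemma}\label{lem:lsi}
Let $(f_y)_{y\in\X}$ be probability densities with respect to $\pi$ such that $\sum_y\pi(y)f_y\equiv1$. Then
$$\sum_y\pi(y)\Ent_\pi(f_y)\leq\Gamma\sum_y\pi(y)\cE_Q\big(\sqrt{f_y}\big)+\negl,\qquad\Gamma:=C\tau^4\Big(\frac{s}{\cR_G(s)}\Big)^2\log q .$$
\end{lemma}

\begin{proof}
The vector $\Phi(x)=(\sqrt{f_y(x)})_y$ lies on the unit sphere of $\ell^2(\pi)$. Given $X$, draw $W$ with $\mathbb P(W=y\mid X)=\pi(y)f_y(X)$. The chain rule and tensorization of entropy over the independent clocks give
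\begin{equation}\label{eq:tensor}
\sum_y\pi(y)\Ent_\pi(f_y)\leq I(W;Y)+\sum_u\sum_y\pi(y)\,\E\,\Ent(f_y(X)\mid\cG_u),
\end{equation}
where $I(\cdot\,;\cdot)$ is mutual information. We have $I(W;Y)\leq I(X;Y)$. The law of $X$ given $Y$ is at negligible distance from $\pi$, and $\log|\X|\leq n\log q$. By Fano's inequality $I(X;Y)$ is negligible.

Fix $u$. Let $p$ be the conditional law of $X$ given $\cG_u$, and put $c_y=\E[f_y(X)\mid\cG_u]$. Then $c_y\geq p(X)f_y(X)$. The elementary inequality $t\log t-t+1\leq C(1+\log_+t)(\sqrt t-1)^2$ shows that the term of $u$ in \eqref{eq:tensor} is at most
\begin{equation}\label{eq:hell}
C\,\E\Big[\Big(1+\log\frac1{p(X)}\Big)J\Big],\qquad J:=\sum_y\pi(y)\big(\sqrt{f_y(X)}-\sqrt{c_y}\big)^2\leq2 .
\end{equation}
Given $\cG_u$, the state $X$ is determined by the positions of the rings of $u$ among the rings within distance two of $u$, and by the spins that the rings of $u$ write. Up to negligible probability there are at most $C\tau$ such rings in all, which leaves at most $e^{C\tau\log q}$ possible values of $X$. Hence the event $\log(1/p(X))>C\tau\log q+\lambda$ has negligible probability. Its contribution to \eqref{eq:hell} is negligible by Cauchy--Schwarz, because $\E\log^2p(X)\leq C(n\log q)^2$.

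Since $\E(\sqrt f-\sqrt{\E f})^2\leq2\Var\sqrt f$ for every non-negative random variable $f$, it follows that \eqref{eq:hell} is at most
$$C\tau(\log q)\,\E\big\|\Phi(X)-\E[\Phi(X)\mid\cG_u]\big\|^2+\negl .$$

Finally take $a^u=g_s(u,\cdot)/g_s(u,u)$. The maximum principle gives $0\leq a^u\leq1$, and $\cD(a^u)\leq1/g_s(u,u)\leq\tau^{-3}\lambda^{-4}$. The matrix $g_s$ is symmetric with row sums $s$, so $|a^u|$ and $\sum_ua^u_v$ are both at most $s/\cR_G(s)$. Apply Lemma \ref{lem:infl} with $a=a^u$ and sum over $u$.
\end{proof}

To finish, apply Lemma \ref{lem:lsi} to $f^t_y=e^{tM}(y,\cdot)/\pi$, and let $H(t)=\sum_y\pi(y)\Ent_\pi(f^t_y)$. We use reversibility, the inequality $(\alpha-\alpha')\log(\alpha/\alpha')\geq4(\sqrt\alpha-\sqrt{\alpha'})^2$, and $\cE_M\geq\cE_Q$. For $t>0$ these give
$$-H'(t)\geq4\sum_y\pi(y)\cE_Q\Big(\sqrt{f^t_y}\Big)\geq\frac4\Gamma\big(H(t)-\negl\big).$$
As $H(0)\leq n\log q$, the value $H(\lambda\Gamma)$ is negligible, and so at most $\epsilon^2$ when $C_0$ is large. Pinsker's inequality yields $\beta_M(\lambda\Gamma)\leq\epsilon$. \qed

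\subsection{Proof of Corollary \ref{cor:1d}}

Fix $u$ and $s\geq1$. Let $f_v=(1-j_v/\sqrt s)_+$, where $j_v$ is the distance between the labels of $u$ and $v$. By Cauchy--Schwarz,
$$g_s(u,u)\geq\frac{f_u^2}{\cD(f)+s^{-1}\sum_vf_v^2}\geq\frac{c\sqrt s}{w}.$$
Choose $\sqrt s=Cw\tau^3\lambda^4$. Then Theorem \ref{thm:upper} applies with $s/\cR_G(s)\leq Cw^2\tau^3\lambda^4$, and the first bound follows. Consequently $\int_0^\infty\beta_M(t)\,dt=\int_0^1t_{typ}(M,\epsilon)\,d\epsilon\leq C\Theta$. This bounds $\sigma^2(h,M)$, because $|\mathrm{Cov}_\pi(h,e^{tM}h)|\leq2\|h\|_\infty^2\beta_M(t)$.

Let $\phi(x)$ be the mean hitting time of $A$ from $x$. Then $\cE_M(\phi)=\pi(\phi)$, and by Cauchy--Schwarz
$$\pi(A)^2\pi(\phi)^2=\mathrm{Cov}_\pi(\phi,\mathbf 1_A)^2\leq\tfrac12\cE_M(\phi)\,\sigma^2(\mathbf 1_A,M).$$
This gives the last bound. \qed

\section{Examples}\label{sec:ex}

In this section we prove Theorem \ref{thm:lower} and Proposition \ref{prop:worst}. All the examples record the recent history of independent clocks. The chain $Q$ mixes by overwriting the records. A reversiblization can run the clocks both ways, but the records tie them together, and their average diffuses slowly. Constants now depend only on $d$, and $n$ is large.

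\subsection{The register chain}\label{sec:reg}

Let $G$ be a $d$-dimensional discrete torus and let $b\geq\log n$ be an integer. Each edge $\{v,w\}$ has a \emph{register} holding $50b$ letters from $\{v,w,\circ\}$, each decorated with a bit. To \emph{push} a letter is to append it with a fresh fair bit and delete the oldest letter. Every vertex and every edge has an independent Poisson clock of rate one.
\begin{itemize}
\item When a vertex $v$ rings, the letter $v$ is pushed onto all registers incident to $v$.
\item When an edge rings, the letter $\circ$ is pushed onto its register.
\end{itemize}
Store at each vertex the registers of its $d$ edges in the positive directions. After slowing time by the factor $d+1$, which we ignore, this is a translation invariant local generator with $\log q\leq Cb$. Two copies that use the same clocks and bits agree once every edge has rung $50b$ times. So there is a unique closed class, and
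\begin{equation}\label{eq:fast}
t_{mix}(Q)\leq Cb .
\end{equation}
A sample from $\pi$ is obtained by running the clocks on $(-\infty,0]$. The \emph{rank} of a letter $v$ in a register is the number of later letters $v$. Letters $v$ of equal rank in different registers come from the same ring, and we identify them with that ring.

\subsection{Proof of Theorem \ref{thm:lower}, items \eqref{it:ti} and \eqref{it:cyl}}\label{sec:sync}

Let $H=\{0,\ldots,k-1\}^d$ with its nearest-neighbour edges, where $k=L$ for the torus and $k=w$, $d=2$ for the cylinder. Let $N=k^d$, and let $o$ be the origin. Order the vertices of $H$ by their $\ell^\infty$ norm, then by the number of coordinates attaining it, and then arbitrarily. Each $v\neq o$ has an earlier neighbour, and we fix one as its \emph{parent}. Let $H_v$ be the subgraph induced by $v$ and the earlier vertices, and let $\vartheta_v$ be the unit current flow from $o$ to $v$ in $H_v$.

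A vertex $v$ of norm $j\geq1$ is joined in $H_v$ to the cube $\{0,\ldots,j-1\}^d\subseteq H_v$ by at most $d$ edges. Effective resistances in this cube are $O(\log(j+1))$ if $d=2$ and $O(1)$ if $d\geq3$; see \cite{CRRST96}. Hence
\begin{equation}\label{eq:flow}
|\vartheta_v(e)|\leq1,\qquad\sum_e\vartheta_v(e)^2\leq R,\qquad R:=\begin{cases}C\log n,&d=2,\\ C,&d\geq3,\end{cases}
\end{equation}
with $R\geq1$. We take $b=\lceil C_1R\log n\rceil$ for a large constant $C_1$.

Fix a register incident to $o$. A \emph{root} is a letter $o$ in it whose rank lies in $[3b,9b]$. Its \emph{label} is the string of bits on the $b$ letters before it. From a root $z$ we select a ring $z_v$ at every $v\in H$, together with an estimate $\hat t_v$ of its time relative to $z$. Put $z_o=z$ and $\hat t_o=0$, and treat the other vertices in order. For $v$ with parent $p$:
\begin{enumerate}
\item[(a)] In the register of $\{p,v\}$, number the letters $v$ consecutively so that the first after $z_p$ has number $1$ and the last before it has number $0$. Let $z_v$ be the one with number $\lfloor-\hat t_p\rfloor$.
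\item[(b)] For each earlier neighbour $v'$, let $U(v',v)$ be the number of letters $\circ$ between $z_{v'}$ and $z_v$ in the register of $\{v',v\}$, with a minus sign if $z_v$ comes first.
\item[(c)] Put $\hat t_v=\sum_e\vartheta_v(e)U(e)$, with edges oriented from the earlier to the later vertex.
\end{enumerate}
The procedure \emph{succeeds} if all the letters it asks for are present. In that case let $A_z$ be the average over $v\in H$ of the rank of $z_v$. Call a state \emph{good} if the following hold: all $6b+1$ roots are present; their labels are present and distinct; and for every root the procedure succeeds with $|A_z-\mathrm{rank}(z)|\leq b/4$.

\begin{lemma}[Synchronization]\label{lem:sync}
If $C_1$ is large, a sample from $\pi$ is good with probability at least $1-n^{-10}$.
\end{lemma}

\begin{proof}
Let $\delta=1/100$. Except with probability $Cne^{-cb}$, the number of rings of every vertex in every subinterval of $[-10b,0]$ is within $\delta b$ of its length. Condition on vertex clocks with this property. Fix a ring $z$ of $o$ with rank in $[3b,9b]$. It occurs in $[-9.1b,-2.9b]$. Run the procedure on the full history, and let $t_v$ be the time of $z_v$ minus the time of $z$. Stop after the first $v$ with $|\hat t_v-t_v|>\delta b$, if there is one.

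We claim that $|t_v|\leq3\delta b$ for every vertex treated. If this holds for the parent $p$, then $|\hat t_p|\leq4\delta b$. So step (a) selects a ring in $[-10b,0]$, and $|t_v-t_p+\hat t_p|\leq\delta b+2\leq2\delta b$. Since $|\hat t_p-t_p|\leq\delta b$, the claim follows.

For $e=(v',v)$ put $\eta_e=U(e)-(t_v-t_{v'})$, and put $\eta_e=0$ if $e$ is not reached. As $\vartheta_v$ is a unit flow,
$$\hat t_v-t_v=\sum_e\vartheta_v(e)\eta_e .$$
The clock of $e$ is not used before $U(e)$ is read. Given the vertex clocks and the earlier readings, $\pm\eta_e$ is therefore a Poisson variable of mean at most $b$, minus its mean. In particular,
\begin{equation}\label{eq:mgf}
\E[e^{\alpha\eta_e}\mid\text{past}]\leq e^{b\alpha^2}\qquad\text{for }|\alpha|\leq1 .
\end{equation}
Use this with $\alpha=\pm\delta\vartheta_v(e)/(2R)$, together with \eqref{eq:flow} and Markov's inequality. The probability of stopping at a given $v$ is at most $2e^{-\delta^2b/(4R)}$. Take a union bound over $v$ and $z$.

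If we never stop, every rank of a $z_v$ is within $5\delta b$ of the rank of $z$. Except with probability $Cne^{-cb}$, every register receives at most $40b$ letters during $[-10b,0]$, so all letters used and all labels are present. Two given blocks of $b$ bits in a register coincide with probability $2^{-b}$, even if they overlap. For large $C_1$, the exceptional probabilities sum to at most $n^{-10}$.
\end{proof}

Let $\chi(t)=(1-|t-6|)_+$, and let $(\mathbf e_y)$ be orthonormal vectors indexed by $\{0,1\}^b$. Define
$$F(x):=\sum_{\text{roots }z}\chi(A_z/b)\,\mathbf e_{\mathrm{label}(z)}$$
if $x$ is good, and $F(x):=0$ otherwise. On good states $b/10\leq\|F\|^2\leq7b$, since the roots with rank within $b/4$ of $6b$ have $\chi(A_z/b)\geq1/2$.

Consider a transition of $Q$ between two good states. A ring that is a root in only one of them has rank $3b$ or $9b$ there, and contributes nothing to $F$. A common root keeps its label. It also selects the same rings in both states, because steps (a)--(c) use only the relative order of letters, which a push preserves. So $A_z$ increases by $1/N$ if the transition is a ring of a vertex of $H$, and is unchanged otherwise. The stationary rate of transitions from or to a state that is not good is at most $Cn^{-9}$. Therefore
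\begin{equation}\label{eq:energy}
\cE_Q(F)\leq N\cdot\frac{7b}{(Nb)^2}+Cbn^{-9}\leq\frac{C}{Nb}.
\end{equation}

Let $M\preceq M_2$ be $\pi$-reversible, so that $\cE_M\leq2\cE_Q$. By the spectral theorem, the stationary chain with generator $M$ satisfies $\E\|F(X_t)-F(X_0)\|^2\leq2t\cE_M(F)$. Hence
$$\mathbb P\big(\langle F(X_0),F(X_t)\rangle=0\big)\leq n^{-10}+\frac{Ct}{Nb^2}.$$
On the other hand, two independent samples from $\pi$ share a label with probability at most $(50b)^22^{-b}$. Their values of $F$ are thus orthogonal with probability $1-o(1)$. It follows that $\beta_M(t)\geq1-o(1)-Ct/(Nb^2)$, and that the variances of the coordinates of $F$ sum to at least $cb$. Together with \eqref{eq:energy}, this gives
\begin{equation}\label{eq:slow}
\min\{t_{typ}(M,1/4),\,t_{rel}(M)\}\geq cNb^2 .
\end{equation}
Since $N=n$ on the torus and $N=w^2$ on the cylinder, \eqref{eq:fast} and \eqref{eq:slow} prove items \eqref{it:ti} and \eqref{it:cyl}. \qed

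\subsection{Proof of Theorem \ref{thm:lower}, item \eqref{it:bdd}}

We spread each register over many sites. Keep $b$ as above and put $m=50b$. Place the box $H$, now of side $k=\lfloor L/(2m)\rfloor$, in $\Z_L^d$ with spacing $2m$. Let $K$ be a large even constant. The system has three kinds of component, and every allowed move has rate one.
\begin{itemize}
\item (Dials) Every vertex and every edge of $H$ has a closed directed lattice path of length $Km$, based at the vertex or at the midpoint of the edge. One token moves along it. The dial \emph{rings} when the token returns to its base.
\item (Wires) Two directed paths of length $m$ lead from each vertex $v$ to the midpoint of each incident edge. A ring of $v$ puts a token at the start of each of its wires. Tokens advance subject to exclusion.
\item (Registers) Every edge has two directed paths of $m$ sites starting at its midpoint, with one decorated letter stored per site. A token leaving the first or second wire from $v$ sends the letter $v$ to the first or second register respectively. A ring of the edge sends $\circ$ to the second register. A letter that is sent receives a fair bit and joins a first-in first-out queue of capacity three. It is then carried along the register subject to exclusion. At each site the carried and stored letters are exchanged, and the letter carried off the end is dropped.
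\end{itemize}
A token or letter that finds its entry point full is \emph{lost}. The paths can be laid out on separate tracks so that each site is visited boundedly many times. After a constant time change we obtain a local generator with $q\leq C$. The \emph{content} of a register is the word that results when all pending letters have passed through it. Sending a letter without loss pushes it onto the content, and moves inside the register do not change the content.

\emph{Mixing of $Q$.} Everything travelling in a wire or register at a given time leaves within time $C_2m$, except with probability $e^{-m}$, for an absolute constant $C_2$. Indeed, the exit time is at most the maximum of $4^{m+2}$ sums of $2m+4$ independent exponential variables, by the last-passage recursion for exclusion. Each lap of a dial lasts between $Km/2$ and $2Km$, except with probability $Ce^{-cm}$. Take $K\geq100C_2$. Over any period of polylogarithmic length, the following then holds except with probability $Cn^2e^{-cb}$. After the first few laps, every wire is empty when its dial rings, nothing is lost, and every lap contains a pause in the arrivals at each register that is long enough to clear it.

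Couple two copies by running corresponding dials independently until they meet. All have met by time $Cm^2\log n$ with high probability. From then on use the same clocks and bits. By the previous paragraph, the wires agree within a few laps and the registers within $Cm$ laps. So there is a unique closed class, and $t_{mix}(Q)\leq Cm^2\log n\leq C\log^5n$.

\emph{Synchronization.} Define the rank of a letter $v$ as the number of later letters $v$ in the content, plus the number of tokens on the corresponding wire. In the absence of losses this is the number of later rings of $v$. Define roots, good states and $F$ as in Section \ref{sec:sync}, using the first registers in step (a) and the second in step (b).

Measure time in units of $Km$. The rings of each dial then form a stationary process of intensity one, and satisfy the counting estimates in the proof of Lemma \ref{lem:sync}. In that proof, replace the delay of each token by the time it would take alone on its wire, using the same clocks. Except with probability $Cn^2e^{-cb}$, this changes no relevant delay and all these delays are less than one. Condition on the vertex dials and on the clocks of the first wires. The error $\delta b+2$ in step (a) becomes $\delta b+4$, which is still at most $2\delta b$.

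It remains to check \eqref{eq:mgf}. The dial and the second wires of $e=(v',v)$ are independent of the past when $U(e)$ is read. The two delays have the same law and the dial is stationary, so $\eta_e$ is centred. Moreover $\eta_e$ is the sum of three terms: the difference of the two delays, each a Gamma$(m,1)$ variable divided by $Km$; a centred Poisson count of the steps of the dial, divided by $Km$; and a rounding error of at most one. As $|t_v-t_{v'}|\leq b\leq m$, we get $\E[e^{|\eta_e|}\mid\text{past}]\leq C$. The inequality $e^{\alpha x}\leq1+\alpha x+\alpha^2e^{|x|}$ for $|\alpha|\leq1$ now gives \eqref{eq:mgf}. Thus Lemma \ref{lem:sync} holds for this system.

\emph{Conclusion.} Return to the original time unit. For large $C_1$, transitions with a loss have stationary rate at most $n^{-9}$. Any other transition preserves the relative order of letters in the contents. It raises the ranks of all letters $v$ by one if the dial of $v$ rings, and otherwise leaves them unchanged. Each dial rings at rate at most one. So \eqref{eq:energy} and \eqref{eq:slow} hold as before, with $N\geq cn/b^d$. This gives the lower bound $cnb^{2-d}\geq cn(\log n)^{2-d}$. \qed

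\subsection{Proof of Proposition \ref{prop:worst}}

Take the register chain of Section \ref{sec:reg} on the cycle with vertices $v_1,\ldots,v_n$, and let $b=\lceil C_1\log n\rceil$. A \emph{nest} is a family of times
$$s_1<s_2<\cdots<s_n<t_n<\cdots<t_2<t_1$$
such that $v_j$ rings at $s_j$ and $t_j$, and for each $j<n$ the register of $\{v_j,v_{j+1}\}$ receives exactly the letters $v_jv_{j+1}v_{j+1}v_j$ during $[s_j,t_j]$. The absence of all further letters has probability
$$\exp\Big(-(t_1-s_1)-2\sum_{j<n}(t_j-s_j)\Big).$$
By the multivariate Mecke equation, the nests form a stationary point process, indexed by $t_1$, with intensity
$$\iota=(2n-1)^{-1}\prod_{j<n}(2j+1)^{-2}.$$
Under its Palm law, the gaps $s_{j+1}-s_j$ and $t_j-t_{j+1}$ are exponential with rate $2j+1$, the gap $t_n-s_n$ is exponential with rate $2n-1$, and all gaps are independent. The remaining rings are Poisson outside the forbidden intervals. In particular $\E e^{t_1-s_1}\leq Cn$.

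For a nest $z$, let $A_z(t)$ be the average over $j$ of the number of rings of $v_j$ in $(t_j,t]$. Put $\chi_z(t)=\chi(A_z(t)/b)$ if all letters of $z$ are in the registers at time $t$, and $\chi_z(t)=0$ otherwise. Then $g=(\sum_z\chi_z^2)^{1/2}$ is a function of the current state.

For large $C_1$, the following hold with Palm probability at least $1-n^{-10}$. We have $t_1-s_1\leq b/100$. For $t\in[t_1,t_1+10b]$ we have $|A_z(t)-(t-t_1)|\leq b/4$, and the nest stays in the registers throughout this period. On this event $\chi_z(t)=\chi(A_z(t)/b)$ for all $t$.

The function $\chi(A_z/b)$ has at most $2nb+2$ jumps, each of size at most $1/(nb)$. On the exceptional event $\chi_z$ has at most two other jumps, of size at most one. The mean length of $\{t:\chi_z(t)\neq0\}$ is at most $Cb$. A squared jump of $g$ is at most the sum of the squared jumps of the $\chi_z$, so Campbell's formula gives
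$$\pi(g^2)\geq c\iota b,\qquad\cE_Q(g)\leq\frac{C\iota}{nb},\qquad\pi(g\neq0)\leq C\iota b\leq\frac12 .$$
The last bound implies $\Var_\pi(g)\geq\pi(g^2)/2$. Since $\cE_{M_2}\leq2\cE_Q$, we obtain $t_{rel}(M_2)\geq cnb^2$. The standard bound $t_{mix}(M_2)\geq t_{rel}(M_2)\log2$ and \eqref{eq:fast} complete the proof. \qed

\begin{thebibliography}{99}
\bibitem[Abbe et~al.(2018)]{AMMSS18} E. Abbe, L. Massouli\'e, A. Montanari, A. Sly and N. Srivastava. Group synchronization on grids. \emph{Math. Stat. Learn.} 1:227--256, 2018.
\bibitem[Aldous and Fill(2002)]{AF02} D. Aldous and J. A. Fill. \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph, 2002.
\bibitem[Barooah and Hespanha(2007)]{BH07} P. Barooah and J. P. Hespanha. Estimation on graphs from relative measurements. \emph{IEEE Control Syst. Mag.} 27(4):57--74, 2007.
\bibitem[Billera and Diaconis(2001)]{BD01} L. J. Billera and P. Diaconis. A geometric interpretation of the Metropolis-Hastings algorithm. \emph{Statist. Sci.} 16:335--339, 2001.
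\bibitem[Blanca and Rafid(2026)]{BR26} A. Blanca and M. T. Rafid. Optimal mixing of the systematic scan dynamics via approximate tensorization of entropy. arXiv:2609.05750, 2026.
\bibitem[Caputo and Salez(2024)]{CS24} P. Caputo and J. Salez. Entropy factorization via curvature. arXiv:2407.13457, 2024.
\bibitem[Cartier and Foata(1969)]{CF69} P. Cartier and D. Foata. \emph{Probl\`emes combinatoires de commutation et r\'earrangements}. Lecture Notes in Math. 85, Springer, 1969.
\bibitem[Chandra et~al.(1996)]{CRRST96} A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky and P. Tiwari. The electrical resistance of a graph captures its commute and cover times. \emph{Comput. Complexity} 6:312--340, 1996.
\bibitem[Chen et~al.(1999)]{CLP99} F. Chen, L. Lov\'asz and I. Pak. Lifting Markov chains to speed up mixing. In \emph{Proc. 31st ACM STOC}, 275--281, 1999.
\bibitem[Choi(2020)]{Choi20} M. C. H. Choi. Metropolis-Hastings reversiblizations of non-reversible Markov chains. \emph{Stochastic Process. Appl.} 130:1041--1073, 2020.
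\bibitem[Choi and Huang(2018)]{CH18} M. C. H. Choi and L.-J. Huang. On hitting time, mixing time and geometric interpretations of Metropolis-Hastings reversiblizations. arXiv:1810.11763, 2018.
\bibitem[Diaconis et~al.(2000)]{DHN00} P. Diaconis, S. Holmes and R. M. Neal. Analysis of a nonreversible Markov chain sampler. \emph{Ann. Appl. Probab.} 10:726--752, 2000.
\bibitem[Eberle and L\"orler(2026)]{EL26} A. Eberle and F. L\"orler. Relaxation times of non-reversible Markov processes. arXiv:2607.10801, 2026.
\bibitem[Last and Penrose(2017)]{LP17} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem[Marcovici and Taati(2026)]{MT26} I. Marcovici and S. Taati. Positive-rate PCA and IPS with stationary Bernoulli measures are rapidly forgetful. arXiv:2605.16904, 2026.
\bibitem[Mermin and Wagner(1966)]{MW66} N. D. Mermin and H. Wagner. Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. \emph{Phys. Rev. Lett.} 17:1133--1136, 1966.
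\bibitem[Monta\~n\`a-L\'opez et~al.(2026)]{MRSCT26} J. A. Monta\~n\`a-L\'opez, B. Roos, S. Stengele, \'A. Capel and R. Trivedi. Is rapid mixing stable? arXiv:2609.36016, 2026.
\bibitem[Mountford(1995)]{Mou95} T. S. Mountford. A coupling of infinite particle systems. \emph{J. Math. Kyoto Univ.} 35:43--52, 1995.
\bibitem[Ram\'irez and Varadhan(1996)]{RV96} A. F. Ram\'irez and S. R. S. Varadhan. Relative entropy and mixing properties of interacting particle systems. \emph{J. Math. Kyoto Univ.} 36:869--875, 1996.
\bibitem[Richthammer(2007)]{Ric07} T. Richthammer. Translation-invariance of two-dimensional Gibbsian point processes. \emph{Comm. Math. Phys.} 274:81--122, 2007.
\bibitem[Stroock and Zegarlinski(1992)]{SZ92} D. W. Stroock and B. Zegarlinski. The logarithmic Sobolev inequality for discrete spin systems on a lattice. \emph{Comm. Math. Phys.} 149:175--193, 1992.
\end{thebibliography}

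\end{document}
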